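\documentclass[a4paper,10pt]{article}
\usepackage[hmargin=2.5cm,vmargin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

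\begin{document}
\title{Perfect symmetrization below the Carath\'eodory bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two distant parties hold $n$ bipartite systems with local dimensions $d_A\le d_B$, and $d=d_Ad_B$. By Carath\'eodory's theorem they can perform the symmetric twirl with common randomness of rate $4\log d$. We show that local operations and shared fair bits of rate $2\log d+2\log d_A\le3\log d$ make every input exactly permutation invariant. The channel implemented is the twirl mixed with a fixed product noise of arbitrarily small weight, and private randomness is not counted. This follows from a theorem on arbitrary mixtures of product unitaries in dimensions $D_A\le D_B$: once a fixed amount of such noise is added, $D_A^4D_B^2$ values of the shared seed suffice, up to logarithmic factors. We prove that this number is optimal in the worst case, for small noise and $D_A\ge C\sqrt{\log D_B}$. For protocols which only permute, we show that random codebooks need rate $4\log d$, and that equidistributed seeds need a rate strictly above $2\log d$. The optimal rate for the symmetric group itself remains open.
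\end{abstract}

\section{Introduction}\label{sect:intro}
Many security proofs begin by making the state of $n$ systems permutation invariant, so that a de Finetti argument such as \cite{ckr} applies. The state may have been prepared by an adversary, and this step therefore has to work for every input. The usual tool is the symmetric twirl on $(\bC^d)^{\otimes n}$,
\begin{align*}
 \overline{\cU}:=\frac1{n!}\sum_{\pi\in S_n}\cU_\pi ,
\end{align*}
where the channel $\cU_\pi$ moves the $i$-th system to position $\pi(i)$. If every system is split between two laboratories, both have to know $\pi$, and the twirl consumes common randomness.

Boche, Jan\ss en and Saeedinaeeni \cite{bjs} asked how much is needed. They call a distribution $\omega$ on $S_n$ with $\sum_\pi\omega(\pi)\cU_\pi=\overline\cU$ a symmetric weighted design. They showed by Carath\'eodory's theorem that $d^{4n}+1$ permutations suffice, and that the entropy rate of a design is at least $\log d$. Their paper closes with a call for cheaper protocols which symmetrize states and channels.

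Approximate invariance is comparatively cheap: about $d^{2n}$ random permutations come close to the twirl. Exact invariance, in contrast, amounts to about $d^{4n}$ linear equations, and Carath\'eodory's theorem spends one value of the shared seed on each. We show that the equations can be solved with exponentially fewer values. On most seeds, the parties apply a permutation from a random codebook. On the others they apply local channels which are chosen to cancel the sampling error of the codebook. The local channels form a much larger convex set than the mixtures of permutations, and this is where the saving comes from.

In Section \ref{sect:bounds} we prove the following, for local dimensions $2\le d_A\le d_B$ and $d=d_Ad_B$.
\begin{itemize}
\item Shared fair bits of rate $2\log d+2\log d_A\le3\log d$ suffice to make every input exactly permutation invariant (Theorem \ref{thm:sym}). The protocol is not the twirl itself. It equals the twirl mixed with a fixed product channel, whose weight can be made arbitrarily small. There is an analogous result for channels (Theorem \ref{thm:channels}).
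\item With noise of the same kind, every mixture of product unitaries in dimensions $D_A\le D_B$ can be implemented exactly with about $D_A^4D_B^2$ seeds (Theorem \ref{thm:upper}). For small noise and $D_A\ge C\sqrt{\log D_B}$, some mixtures need that many, up to logarithmic factors (Theorem \ref{thm:lower}). Carath\'eodory's theorem gives $D_A^4D_B^4$.
\item The corrections cannot be made with permutations. Below rate $4\log d$, a random codebook carries almost no weight of any design (Theorem \ref{thm:random}). Moreover, a design with an equidistributed seed has rate at least $(1+\frac12+\dots+\frac1{d^2-1})\log e>2\log d$ (Theorem \ref{thm:harmonic}).
\end{itemize}
The mixtures in Theorem \ref{thm:lower} are random and are not twirls, so that theorem does not settle the optimal rate for $S_n$. Section \ref{sect:implications} discusses what the bounds mean for communication protocols.

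\emph{Related work:} A single laboratory with access to arbitrary unitaries can perform the twirl with at most $d^{2n}$ of them, by a result of Girard and Levick \cite{gl}. These unitaries need not be local. Approximate twirling by sampling is studied in \cite{hlsw,lm}. The idea of repairing an approximate design by a correction of small weight is due to Alon, Goldreich and Mansour \cite{agm}, and to Alon and Lovett \cite{al} for permutations. Expanding an operator in an overcomplete family of pure states, as our correction does on one side, is a known way of proving separability \cite{bcjlps}. The separable ball of Gurvits and Barnum \cite{gb} absorbs a generic sampling error only when the number of samples is of Carath\'eodory's order. Our exponent is the one in the theorem of Aubrun, Szarek and Ye \cite{asy}, by which a random induced state on $\bC^m\otimes\bC^m$ becomes separable when its environment has dimension about $m^3$. That theorem concerns the existence of a decomposition, whereas we bound the number of its terms. Designs with equal weights are partition-transitive families in the sense of Martin and Sagan \cite{ms}; see \cite{klp} for general existence results. The divisibility argument in Theorem \ref{thm:harmonic} is modelled on one of Broder et al.\ \cite{bcfm} for min-wise independent permutations.

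\section{Bounds for local symmetrization protocols}\label{sect:bounds}
We write $\log$ for the binary and $\ln$ for the natural logarithm. All dimensions are finite and at least $2$.

\begin{definition}\label{def:protocol}
A \emph{local protocol of size $N$} is a bipartite channel written as
\begin{align*}
 \cP=\sum_{s=1}^Np_s\,\cA_s\otimes\cB_s ,
\end{align*}
where $p$ is a probability distribution and $\cA_s,\cB_s$ are channels of the two parties. It is \emph{equidistributed} if $p_s=1/N$ for all $s$. A channel $\cP$ on $n$ systems is \emph{perfectly symmetrizing} if $\cU_\pi\circ\cP=\cP$ for all $\pi\in S_n$.
\end{definition}

The seed $s$ is the only shared resource. An equidistributed protocol of size $2^r$ consumes $r$ shared fair bits.

On $\bC^D$, let $\Ad_U(X)=UXU^\dagger$ and $\cD(X)=\tr(X)\one/D$. The Choi state of a channel $\cN$ is $J(\cN)=(\cN\otimes\id)(|\Phi\rangle\langle\Phi|)$, where $\Phi$ is the standard maximally entangled unit vector. Thus $\tau:=J(\cD)=\one/D^2$, and $J(\Ad_U)$ is the pure state given by the \emph{Choi vector} $(U\otimes\one)\Phi$. Let $\cT$ be the real space of Hermitian operators on $\bC^D\otimes\bC^D$ both of whose partial traces vanish. It has dimension $(D^2-1)^2$. The positive semidefinite elements of $\tau+\cT$ are the Choi states of the unital channels. A subscript $A$ or $B$ indicates the party, and we identify $J(\cA\otimes\cB)$ with $J(\cA)\otimes J(\cB)$.

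The upper bound uses three known tools.

\begin{proposition}[Matrix Bernstein inequality, \cite{tropp}]\label{prop:bernstein}
Let $Y_1,\dots,Y_N$ be independent centred Hermitian $r\times r$ matrices with $\|Y_s\|\le R$ and $\|\sum_s\bE Y_s^2\|\le v$. Then
\begin{align*}
 \Pr\Big[\Big\|\sum_sY_s\Big\|\ge t\Big]\le2r\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big)\qquad(t>0).
\end{align*}
\end{proposition}

\begin{proposition}\label{prop:overlap}
Let $u$ be the Choi vector of a Haar distributed unitary on $\bC^D$, and let $a$ be a fixed unit vector. Then $\bE|\langle a,u\rangle|^2=D^{-2}$ and
\begin{align}\label{eq:tail}
 \Pr\big[\,|\langle a,u\rangle|^2\ge t/D^2\,\big]\le4e^{-t/24}\qquad(t\ge0).
\end{align}
\end{proposition}
\begin{proof}
The first claim is $\bE|u\rangle\langle u|=\tau$. By \cite[Corollary 17]{meckes}, a real function $f$ on $U(D)$ with Lipschitz constant $\lambda$ for the Hilbert--Schmidt norm satisfies $\Pr[f\ge\bE f+x]\le\exp(-Dx^2/(12\lambda^2))$. Apply this to $\pm\mathrm{Re}\langle a,u\rangle$ and $\pm\mathrm{Im}\langle a,u\rangle$, which are centred and have $\lambda=D^{-1/2}$, with $x^2=t/(2D^2)$.
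\end{proof}

\begin{proposition}\label{prop:frame}
Let $p$ be an odd prime, $m=p^2$ and $K=p^3(p^2-1)$. There are unitaries $C_1,\dots,C_K$ on $\bC^p$ such that, for every unitary $W$, the operators $x_k=J(\Ad_{WC_k})-\tau$ satisfy
\begin{align}\label{eq:frame}
 \sum_kx_k=0,\qquad\frac{m(m-1)}K\sum_k\tr(x_ky)\,x_k=y\quad(y\in\cT).
\end{align}
\end{proposition}
\begin{proof}
The Clifford group modulo phases has $K$ elements and is a unitary $2$-design \cite{gae}: it reproduces the Haar averages of polynomials of degrees $(1,1)$ and $(2,2)$ in the matrix entries and their conjugates. The same holds for its translate by $W$. We may therefore average over $x=J(\Ad_U)-\tau$ with $U$ Haar distributed. Then $\bE x=0$. The map $y\mapsto\bE\tr(xy)x$ commutes with the action of $U(p)\times U(p)$ on $\cT$, whose complexification is irreducible. So this map is a scalar. Its trace is $\tr x^2=1-1/m$, and $\dim\cT=(m-1)^2$.
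\end{proof}

For a probability distribution $\nu$ of pairs $(U,V)$ of unitaries on $\bC^{D_A}$ and $\bC^{D_B}$, we set
\begin{align}\label{eq:noise}
 \Lambda_\nu=\bE\,\Ad_U\otimes\Ad_V,\qquad
 \cR_A=\tfrac12(\cD+\bE\Ad_U),\qquad
 \cR_B=\tfrac12(\cD+\bE\Ad_V).
\end{align}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $D_A\le D_B$ and $0<\epsilon\le\frac12$. Let $\nu$ be finitely supported, and put $\ell=\ln(D_B|\supp\nu|)$. For every integer
\begin{align*}
 N\ge C\,\epsilon^{-2}D_A^4D_B^2\,\ell^3
\end{align*}
there is an $\eta\in[\epsilon/2,\epsilon]$ such that
\begin{align}\label{eq:target}
 (1-\eta)\Lambda_\nu+\eta\,\cR_A\otimes\cR_B
\end{align}
is an equidistributed local protocol of size $N$. On $(1-\eta)N$ of the seeds, the parties apply a pair of unitaries from $\supp\nu$. If these pairs are drawn independently from $\nu$, then with probability at least $\frac12$ they can be completed to such a protocol.
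\end{theorem}

\begin{proof}
\emph{Passing to prime dimension.} By Bertrand's postulate there is an odd prime $p$ with $D_A<p\le2D_A$. Extend every $U$ to $U\oplus\one$ on $\bC^p$, and let $P$ be the projection onto $\bC^{D_A}$. Party $A$ can embed its input into $\bC^p$ at the start, and apply $X\mapsto PXP+\tr[(\one-P)X]P/D_A$ at the end. This turns $\Ad_{U\oplus\one}$ into $\Ad_U$, and the channel $\cD$ of $\bC^p$ into that of $\bC^{D_A}$. It is thus enough to treat the extended unitaries. Put $m=p^2$ and $m_B=D_B^2$, so that $m\le4m_B$, and let $K\le32D_A^5$ be as in Proposition \ref{prop:frame}.

For large $C$ we have $\epsilon N\ge K$. Define
\begin{align*}
 N_2=K\lfloor\epsilon N/K\rfloor,\qquad N_1=N-N_2,\qquad\eta=N_2/N,\qquad\kappa=N_1/N_2 .
\end{align*}
Then $\epsilon/2\le\eta\le\epsilon$ and $1\le\kappa\le2/\epsilon$. For $g=(U,V)\in\supp\nu$, let $\alpha_g$ and $\beta_g$ be the Choi states of $\Ad_U$ and $\Ad_V$. Put $\sigma_A=J(\cR_A)$ and $\sigma_B=J(\cR_B)$. For Hermitian $Y$, we write $\|Y\|_B=\|\sigma_B^{-1/2}Y\sigma_B^{-1/2}\|$. Thus $\|Y\|_B\le\delta$ means $-\delta\sigma_B\le Y\le\delta\sigma_B$. The norm $\|\cdot\|_A$ is defined in the same way.

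\emph{A frame for party $A$.} Let $L=24\ln(8K|\supp\nu|)=O(\ell)$. If $W$ is Haar distributed, so is each $WC_k$. By \eqref{eq:tail} and a union bound, we can fix $W$ such that the states $w_k=J(\Ad_{WC_k})$ satisfy $\tr(w_k\alpha_g)\le L/m$ for all $k$ and $g$. By convexity, also $\tr(w_k\sigma_A)\le L/m$. With $x_k=w_k-\tau_A$, the functions
\begin{align*}
 \phi_k(g)=\frac mL\tr[x_k(\alpha_g-\sigma_A)]=\frac mL\big(\tr(w_k\alpha_g)-\tr(w_k\sigma_A)\big)
\end{align*}
therefore take values in $[-1,1]$.

\emph{The sampling error.} Draw $N_1$ pairs independently from $\nu$. Let $c_g$ be the relative frequency of $g$ minus $\nu(g)$, so that $\sum_gc_g=0$. Put
\begin{align*}
 E=\sum_gc_g\,\alpha_g\otimes\beta_g,\qquad E_A=\sum_gc_g\alpha_g,\qquad E_B=\sum_gc_g\beta_g,\qquad Z_k=\sum_gc_g\phi_k(g)\beta_g .
\end{align*}
The matrices $\tilde\beta_g=\sigma_B^{-1/2}\beta_g\sigma_B^{-1/2}$ satisfy $0\le\tilde\beta_g\le2m_B\one$ and $\bE\tilde\beta_g\le2\cdot\one$. Hence, for every real function $\phi$ with $|\phi|\le1$, the matrix $\phi(g)\tilde\beta_g$ has norm at most $2m_B$ and second moment at most $4m_B\one$. For $0<\delta\le1$, Proposition \ref{prop:bernstein} with $R=4m_B$ and $v=4m_BN_1$ gives
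\begin{align}\label{eq:sampling}
 \Pr\Big[\Big\|\sum_gc_g\phi(g)\beta_g\Big\|_B>\delta\Big]\le2m_B\exp\Big(-\frac{N_1\delta^2}{11m_B}\Big).
\end{align}
The same holds for party $A$, with $m$ in place of $m_B$. Choose $\delta=1/(24mL\kappa)$. The inequalities
\begin{align}\label{eq:good}
 \|E_A\|_A\le\delta,\qquad\|E_B\|_B\le\delta,\qquad\|Z_k\|_B\le\delta\quad(1\le k\le K)
\end{align}
fail with probability at most $8(K+2)m_B\exp(-N_1\delta^2/(44m_B))$. We have $N_1\ge N/2$, $\delta^{-2}=O(\epsilon^{-2}D_A^4\ell^2)$ and $\ln(Km_B)=O(\ell)$. So this probability is at most $\frac12$ for large $C$. Fix a sample which satisfies \eqref{eq:good}. The numbers $z_k=\tr Z_k$ then obey $|z_k|\le\delta$.

\emph{The correction.} The operator
\begin{align*}
 G=-\kappa\sum_gc_g\,(\alpha_g-\sigma_A)\otimes(\beta_g-\sigma_B)-\kappa^2E_A\otimes E_B
\end{align*}
lies in $\cT_A\otimes\cT_B$. Expanding the sum shows that
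\begin{align}\label{eq:G}
 (\sigma_A-\kappa E_A)\otimes(\sigma_B-\kappa E_B)+G=\sigma_A\otimes\sigma_B-\kappa E .
\end{align}
Define $y_k=4m(m-1)\tr_A[(x_k\otimes\one)G]\in\cT_B$, where $\tr_A$ removes the whole Choi space of $A$. By \eqref{eq:frame},
\begin{align}\label{eq:y}
 \sum_ky_k=0,\qquad\frac1{4K}\sum_kx_k\otimes y_k=G .
\end{align}
Since $\tr(x_kE_A)=(L/m)z_k$, we have
\begin{align*}
 y_k=-4(m-1)L\big[\kappa(Z_k-z_k\sigma_B)+\kappa^2z_kE_B\big].
\end{align*}
Together with \eqref{eq:good}, this gives $\|y_k\|_B\le4mL(2\kappa\delta+\kappa^2\delta^2)\le12mL\kappa\delta=\frac12$. Now put
\begin{align*}
 a_k=\sigma_A-\kappa E_A+\tfrac14x_k,\qquad b_k=\sigma_B-\kappa E_B+y_k .
\end{align*}
As $\kappa\delta\le\frac12$, we get $b_k\ge0$ and $a_k\ge\frac12\sigma_A-\frac14\tau_A\ge0$. Also $a_k\in\tau_A+\cT_A$ and $b_k\in\tau_B+\cT_B$, so both are Choi states of channels. By \eqref{eq:frame}, \eqref{eq:G} and \eqref{eq:y},
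\begin{align*}
 \frac1K\sum_ka_k\otimes b_k=\sigma_A\otimes\sigma_B-\kappa E .
\end{align*}
Give one seed to each of the $N_1$ sampled pairs, and $N_2/K$ seeds to each pair $(a_k,b_k)$. Because $\eta\kappa=1-\eta$, the Choi state of the resulting protocol is
\begin{align*}
 (1-\eta)\big(J(\Lambda_\nu)+E\big)+\eta\big(\sigma_A\otimes\sigma_B-\kappa E\big)=(1-\eta)J(\Lambda_\nu)+\eta\,\sigma_A\otimes\sigma_B .
\end{align*}
This is the Choi state of \eqref{eq:target}.
\end{proof}

\begin{remark}\label{rem:cara}
By Carath\'eodory's theorem, any $\nu$ can be replaced by a distribution on at most $D_A^4D_B^4+1$ pairs which has the same $\Lambda_\nu$, and hence the same $\cR_A$ and $\cR_B$. The size bound of Theorem \ref{thm:upper} thus holds for every $\nu$ with $\ell=10\ln D_B$.
\end{remark}

We now apply the theorem to the symmetric group. Let $\overline\cU_A$ and $\overline\cU_B$ be the twirls which the parties can perform separately on their own systems.

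\begin{theorem}\label{thm:sym}
Fix $d_A\le d_B$ and let $d=d_Ad_B$. For all $n\ge2$ and $0<\epsilon\le\frac12$ there is a perfectly symmetrizing local protocol $\cP$ on $(\bC^{d_A}\otimes\bC^{d_B})^{\otimes n}$ which consumes
\begin{align}\label{eq:rate}
 (2\log d+2\log d_A)\,n+2\log\tfrac1\epsilon+O(\log n)
\end{align}
shared fair bits. The implied constant depends only on $d$. For some $\eta\le\epsilon$,
\begin{align}\label{eq:symtarget}
 \cP=(1-\eta)\,\overline\cU+\frac\eta4\,(\cD+\overline\cU_A)\otimes(\cD+\overline\cU_B),
\end{align}
and in particular $\|\cP-\overline\cU\|_\diamond\le2\epsilon$. With probability at least $1-\eta$, both parties just apply a common permutation determined by the seed.
\end{theorem}
\begin{proof}
Let $\nu$ be the distribution of the pair of local permutation operators of a uniformly random $\pi\in S_n$. Then $\Lambda_\nu=\overline\cU$, $D_A=d_A^n$, $D_B=d_B^n$ and $\ell=O(n\log n)$. Apply Theorem \ref{thm:upper} with the smallest admissible power of two as $N$. This gives \eqref{eq:rate} and \eqref{eq:symtarget}. Neither term of \eqref{eq:symtarget} changes when it is followed by $\cU_\pi$.
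\end{proof}

Next we show that the dimension dependence in Theorem \ref{thm:upper} and Remark \ref{rem:cara} is optimal up to logarithms. This remains true if the parties may choose the noise freely among all local protocols.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. If $C\sqrt{\ln D_B}\le D_A\le D_B$, then there is a distribution $\nu$ such that, for every $\eta\in[0,10^{-5}]$ and every local protocol $\cR$ of any size, each decomposition of the Choi state of $(1-\eta)\Lambda_\nu+\eta\cR$ into a mixture of (possibly mixed) product states has at least
\begin{align*}
 c\,D_A^4D_B^2\big/\ln^5D_B
\end{align*}
terms. In particular, every local protocol for this channel has at least that size.
\end{theorem}

The proof uses an operator which recognizes the members of a random list among all product states. We put $m_A=D_A^2$ and $m_B=D_B^2$, and from now on $\delta=10^{-9}$ and $\gamma=10^{-5}$.

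\begin{lemma}\label{lem:witness}
There are absolute constants $c_1\in(0,1]$ and $C_1$ with the following property. Suppose that $C_1\ln m_B\le m_A\le m_B$ and $1\le M\le c_1m_A^2m_B/\ln^5m_B$. Let $\alpha_j,\beta_j$ $(1\le j\le M)$ be the Choi states of independent Haar distributed unitaries on $\bC^{D_A}$ and $\bC^{D_B}$, and put
\begin{align*}
 Q=\sum_{j=1}^M\alpha_j\otimes\beta_j-\frac M{m_Am_B}\one,\qquad Q(a,b)=\tr[Q(a\otimes b)].
\end{align*}
With probability at least $\frac34$, the following hold for all states $a$ and $b$.
\begin{enumerate}
\item[(a)] $|Q(a,b)|\le2$.
\item[(b)] $Q(\alpha_j,\beta_j)\ge1-\gamma$ for every $j$.
\item[(c)] If $a$ is pure and $\tr(a\alpha_j)\le\delta$ for every $j$, then $|Q(a,b)|\le\gamma$.
\item[(d)] Some $j$ satisfies $2-\tr(a\alpha_j)-\tr(b\beta_j)\le3\,(1+2\gamma-Q(a,b))$.
\end{enumerate}
\end{lemma}

The lemma is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
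Let $M=\lfloor c_1m_A^2m_B/\ln^5m_B\rfloor$. We may assume $M\ge10^4$, since the claim is otherwise trivial for small $c$. Let $\nu$ be the equidistribution on $M$ independent pairs of Haar distributed unitaries, so that
\begin{align*}
 \rho:=J(\Lambda_\nu)=\frac1M\sum_j\alpha_j\otimes\beta_j .
\end{align*}
For Hermitian $X$, let $\|X\|_*$ be the supremum of $\tr(YX)$ over all Hermitian $Y$ with $|\tr[Y(a\otimes b)]|\le1$ for all states $a,b$. Separable states have norm at most $1$, and $\|X\otimes X'\|_*\le\|X\|_1\|X'\|_1$. For a nonempty $S\subset\{1,\dots,M\}$, let $F_S$ be the distance in this norm from $\rho$ to the convex hull of $\{\alpha_j\otimes\beta_j:j\in S\}$.

\emph{No short sublist comes close to $\rho$.} Fix $S$ with $|S|=\lfloor10^{-4}M\rfloor$, and condition on arbitrary values of the unitaries with index in $S$. Let $Q'$ be the operator of Lemma \ref{lem:witness} for the indices outside $S$. It has the properties (a)--(d) with probability at least $\frac34$. By \eqref{eq:tail}, the probability that $\tr(\alpha_i\alpha_j)>\delta$ for some $i\in S$ and $j\notin S$ is at most $4M^2e^{-\delta m_A/24}$. As $M\le m_B^3$, this is at most $\frac14$ for large $C$. So with probability at least $\frac12$, property (a) holds and
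\begin{align*}
 Q'(\alpha_j,\beta_j)\ge1-\gamma\quad(j\notin S),\qquad|Q'(\alpha_i,\beta_i)|\le\gamma\quad(i\in S).
\end{align*}
On this event, the choice $Y=Q'/2$ gives $F_S\ge(0.9-2\gamma)/2\ge0.4$. Hence the conditional expectation of $F_S$ is at least $0.2$.

Changing one pair with index outside $S$ changes $F_S$ by at most $2/M$. By the bounded differences inequality \cite{mcdiarmid}, a function of independent variables with differences at most $t_j$ falls below its mean by $t$ with probability at most $\exp(-2t^2/\sum_jt_j^2)$. Thus $\Pr[F_S<0.1]\le e^{-M/200}$. There are at most $(10^4e)^{10^{-4}M}\le e^{M/400}$ sets $S$ of this size, and $F_S$ can only grow when $S$ shrinks. We can therefore fix the unitaries such that the operator $Q$ of the full list satisfies (a)--(d) and
\begin{align}\label{eq:far}
 F_S\ge0.1\qquad\text{whenever }1\le|S|\le10^{-4}M .
\end{align}

\emph{Every decomposition stays close to the list.} Suppose that
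\begin{align*}
 (1-\eta)\rho+\eta J(\cR)=\sum_{s=1}^Np_s\,a_s\otimes b_s
\end{align*}
with states $a_s,b_s$ and a probability distribution $p$. Since $J(\cR)$ is separable, (a) and (b) give $\sum_sp_sQ(a_s,b_s)\ge1-\gamma-3\eta$. Let $j(s)$ be the index which (d) provides for $(a_s,b_s)$, and let $e_s$ be the left-hand side of (d). Then $\sum_sp_se_s\le9(\gamma+\eta)$. For a state $a$ and a pure state $\alpha$, one has $\|a-\alpha\|_1\le2\sqrt{1-\tr(a\alpha)}$. Therefore
\begin{align*}
 \|a_s\otimes b_s-\alpha_{j(s)}\otimes\beta_{j(s)}\|_*\le\|a_s-\alpha_{j(s)}\|_1+\|b_s-\beta_{j(s)}\|_1\le2\sqrt{2e_s}.
\end{align*}
For $S=\{j(1),\dots,j(N)\}$, the triangle inequality and concavity of the square root yield
\begin{align*}
 F_S\le2\eta+2\sqrt{18(\gamma+\eta)}<0.1 .
\end{align*}
By \eqref{eq:far}, $N\ge|S|>10^{-4}M$.
\end{proof}

For the symmetric group itself we have a weaker, elementary converse. Write $\Tr$ for the trace of a linear map on operators. A completely positive map with Kraus operators $K_i$ has trace $\sum_i|\tr K_i|^2\ge0$.

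\begin{proposition}\label{prop:atom}
Let $\cP$ be a perfectly symmetrizing channel on $(\bC^d)^{\otimes n}$. If $\cP-t\,\cU_\pi$ is completely positive, then $t\le(n+1)^{d^2}d^{-2n}$. Consequently, a perfectly symmetrizing local protocol which, with probability at least $\frac12$, applies a common permutation determined by the seed has size at least $\frac12(n+1)^{-d^2}d^{2n}$.
\end{proposition}
\begin{proof}
We have $t\,d^{2n}\le\Tr(\cU_{\pi^{-1}}\circ\cP)=\Tr\cP$. The eigenvalues of a channel have modulus at most $1$, so $\Tr\cP$ is at most the rank of $\cP$. The range of $\cP$ lies in the space of permutation invariant operators, which has dimension $\binom{n+d^2-1}n\le(n+1)^{d^2}$.
\end{proof}

Theorem \ref{thm:upper} also symmetrizes channels. The two parties are now a sender and a receiver.

\begin{theorem}\label{thm:channels}
Fix spaces $\cH,\cK$ of dimensions $d_\cH,d_\cK$, and let $\cU_\pi$ and $\cV_\pi$ permute the systems of $\cH^{\otimes n}$ and $\cK^{\otimes n}$. For $n\ge2$ and $0<\epsilon\le\frac12$ there are encoders $\cA_s$ and decoders $\cB_s$ $(1\le s\le2^r)$, with
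\begin{align*}
 r=\big(2\log(d_\cH d_\cK)+2\log\min\{d_\cH,d_\cK\}\big)\,n+2\log\tfrac1\epsilon+O(\log n),
\end{align*}
such that for every channel $\cN$ from $\cH^{\otimes n}$ to $\cK^{\otimes n}$, the channel $\cN'=2^{-r}\sum_s\cB_s\circ\cN\circ\cA_s$ satisfies
\begin{align*}
 \cV_\pi\circ\cN'=\cN'\circ\cU_\pi\quad(\pi\in S_n),\qquad
 \Big\|\cN'-\frac1{n!}\sum_\pi\cV_\pi\circ\cN\circ\cU_{\pi^{-1}}\Big\|_\diamond\le2\epsilon .
\end{align*}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:upper} to $\Lambda_\nu=\frac1{n!}\sum_\pi\cU_{\pi^{-1}}\otimes\cV_\pi$, exchanging the parties if $d_\cH>d_\cK$. The expression $\cB\circ\cN\circ\cA$ is a linear function of $\cA\otimes\cB$. Hence
\begin{align*}
 \cN'=\frac{1-\eta}{n!}\sum_\pi\cV_\pi\circ\cN\circ\cU_{\pi^{-1}}+\eta\,\cR_B\circ\cN\circ\cR_A ,
\end{align*}
where $\cR_A$ and $\cR_B$ are the channels \eqref{eq:noise} of the sender and the receiver. The first term is covariant. So is the second, because $\cV_\pi\circ\cR_B=\cR_B$ and $\cR_A\circ\cU_\pi=\cR_A$.
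\end{proof}

We end the section with two limits on protocols which only permute. A mixture $\cP$ of permutations satisfies $\overline\cU\circ\cP=\overline\cU$. If it is perfectly symmetrizing, it thus equals $\overline\cU$ and comes from a design. The first result shows that, below rate $4\log d$, a random codebook cannot be completed by further permutations, however many are added.

\begin{theorem}\label{thm:random}
Let $n\ge2$, let $\pi_1,\dots,\pi_N\in S_n$ be independent and uniformly distributed, and put $X=\{\pi_1,\dots,\pi_N\}$. With probability at least $1-1/n!$, every symmetric weighted design $\omega$ on $(\bC^d)^{\otimes n}$ satisfies
\begin{align*}
 \omega(X)\le\frac N{n!}+2\sqrt{(n+1)^{d^4}\ln(n!)\,\frac N{d^{4n}}}.
\end{align*}
For fixed $d$ and $N\le2^{Rn}$ with $R<4\log d$, this bound tends to zero.
\end{theorem}
\begin{proof}
Let $q=d^2$ and $f(\sigma)=\Tr\cU_\sigma=q^{c(\sigma)}$, where $c(\sigma)$ is the number of cycles. For uniform $\sigma$, the mean of $z^{c(\sigma)}$ is $\binom{n+z-1}n$. Hence $\bE f^2\le v:=(n+1)^{q^2}$. Let $f'$ agree with $f$, except that it vanishes at the identity. Then $f'\ge0$ and $\bE f'=\bE f-q^n/n!$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Markov's inequality give, for each $\sigma$ and $t>0$,
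\begin{align*}
 \Pr\Big[\sum_sf'(\pi_s^{-1}\sigma)\le N\,\bE f'-t\Big]\le\exp\Big(-\frac{t^2}{2Nv}\Big).
\end{align*}
Take $t=2\sqrt{Nv\ln n!}$. With probability at least $1-1/n!$, none of these $n!$ events occurs. A design satisfies $\sum_\sigma\omega(\sigma)f(\pi^{-1}\sigma)=\Tr\overline\cU=\bE f$ for every $\pi$. Summing over $\pi=\pi_1,\dots,\pi_N$, we get
\begin{align*}
 N\,\bE f\ge q^n\omega(X)+\sum_\sigma\omega(\sigma)\sum_sf'(\pi_s^{-1}\sigma)\ge q^n\omega(X)+N\,\bE f-\frac{Nq^n}{n!}-t ,
\end{align*}
which is the claim.
\end{proof}

The second result holds for all codebooks, provided that the seed is equidistributed.

\begin{theorem}\label{thm:harmonic}
Suppose that $\frac1N\sum_{s=1}^N\cU_{\pi_s}=\overline\cU$ on $(\bC^d)^{\otimes n}$, where repetitions are allowed. If $n\ge3$, then $N$ is not a power of two. For fixed $d$ and $n\to\infty$,
\begin{align*}
 \frac1n\log N\ge\Big(1+\frac12+\dots+\frac1{d^2-1}\Big)\log e-o(1),
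\end{align*}
and the constant on the right is strictly larger than $2\log d$.
\end{theorem}
\begin{proof}
Let $q=d^2$, and let $X_1,\dots,X_q$ be a basis of the operators on $\bC^d$. Apply both channels to a tensor product in which $X_i$ occurs $n_i$ times. The distinct rearrangements of this product are linearly independent, so each is produced by the same number of seeds. Thus $N$ is divisible by every multinomial coefficient $n!/(n_1!\cdots n_q!)$. One of these is $n(n-1)$, which proves the first claim.

Let $p$ be a prime which divides none of $n+1,\dots,n+q-1$. Write $n=hp+r$ with $0\le r<p$. Then $r\le p-q$. With $j=\min\{h,q-1\}$, we have $jp+r\le q(p-1)$. So there are $r_1,\dots,r_q\in\{0,\dots,p-1\}$ with sum $jp+r$. Put $n_1=r_1+(h-j)p$, and $n_i=r_i$ for $i>1$. By Legendre's formula, the exponent of $p$ in the corresponding multinomial coefficient is at least $\lfloor n/p\rfloor-\sum_i\lfloor n_i/p\rfloor=j$.

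The primes we have excluded have product at most $(n+q)^{q-1}$. With $\vartheta(x)=\sum_{p\le x}\ln p$, it follows that
\begin{align*}
 \ln N\ge\sum_{i=1}^{q-1}\vartheta(n/i)-(q-1)^2\ln(n+q).
\end{align*}
The prime number theorem states that $\vartheta(x)/x\to1$. Finally, $\sum_{i<q}1/i>\ln q$.
\end{proof}

\section{Communication-theoretic implications}\label{sect:implications}
Let the legitimate users $A$ and $B$ share an arbitrary state with an adversary $E$, and let their seed be independent of that state. After the protocol of Theorem \ref{thm:sym}, the state of $ABE$, averaged over the seed, is exactly invariant under permutations of the $n$ pairs. This holds for every $\epsilon$. A theorem which assumes permutation invariance thus applies to the output with no additional error term. The parameter $\epsilon$ only controls how much the input is disturbed. As with the twirl, the seed has to remain secret if the invariance is to hold from the adversary's point of view.

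For pairs of qubits, the protocol consumes $6$ shared bits per pair, where the Carath\'eodory bound gives $8$. The count is a worst-case number of fair bits, the form in which a secret key is usually stored. By Theorem \ref{thm:harmonic}, no fixed number of fair bits selects an exact design once $n\ge3$, and an equidistributed seed on any other alphabet costs asymptotically more than $4.78$ bits per pair. The saving grows when the local dimensions differ. If $A$ holds qubits, the rate is $2\log d+2$ for every $d_B$. This is within two bits of the bound in Proposition \ref{prop:atom}, and about half of $4\log d$ for large $d_B$.

For general mixtures of product unitaries, the results separate exact from approximate simulation. Apply \eqref{eq:sampling} with $\phi=1$ to the joint system. It shows that $O(\epsilon^{-2}D_A^2D_B^2\log D_B)$ samples leave an error between $\pm\frac\epsilon2(\Lambda_\nu+\cD)$ in the completely positive order, and hence an error $O(\epsilon)$ in diamond norm. For $D_A=D_B=D$ and a small fixed $\epsilon$, approximate simulation therefore takes at most $(4+o(1))\log D$ shared bits. By Theorems \ref{thm:upper} and \ref{thm:lower}, exact simulation with local noise of weight at most $\epsilon$ takes $(6+o(1))\log D$ bits in the worst case.

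Classical communication does not lower this worst-case cost if its bits are counted together with the seed. A protocol with finitely many rounds of communication is a sum of products of completely positive maps, with one term for each value of the seed and the transcript. Theorem \ref{thm:lower} bounds the number of these terms.

\section{Conclusion}
Exact permutation invariance can be enforced by local operations with common randomness of rate at most $3\log d$, at the price of an arbitrarily small, known noise. The construction works for every mixture of product unitaries, and its dimension dependence $D_A^4D_B^2$ is optimal in that generality, up to logarithms, in the range of Theorem \ref{thm:lower}. We have not determined the optimal rate for the symmetric group. Among protocols which apply a common permutation on most seeds, it lies between $2\log d$ and $2\log d+2\log d_A$. For designs, Theorem \ref{thm:random} shows that a rate below $4\log d$ requires a codebook which is not drawn independently and uniformly. Our correcting channels are given by matrices of exponential size, and we do not know an efficient implementation.

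\section*{Appendix: Proof of Lemma \ref{lem:witness}}
Let $u_j,v_j$ be the Choi vectors of $\alpha_j,\beta_j$. For unit vectors $a,b$, write $x_j=|\langle a,u_j\rangle|^2$ and $y_j=|\langle b,v_j\rangle|^2$. Note that $M\le m_B^3$. Put
\begin{align*}
 L=384\ln(10m_B^3),\qquad\theta_A=L/m_A,\qquad\theta_B=L/m_B,\qquad\mu=\delta^2/2 .
\end{align*}
Choose $C_1$ so large that $\theta_B\le\theta_A\le\mu^2$. In particular, $m_B\ge1/\delta$. We first prove three estimates, which together fail with probability at most $0.04$.

\emph{Pairwise overlaps.} By \eqref{eq:tail}, except with probability $4M^2e^{-L/24}\le0.01$,
\begin{align}\label{eq:coherence}
 |\langle u_i,u_j\rangle|\le\mu,\qquad|\langle v_i,v_j\rangle|\le\mu\qquad(i\ne j).
\end{align}

\emph{Large overlaps.} Except with probability $0.02$, all unit vectors $a,b$ satisfy
\begin{align}\label{eq:large}
 \sum_{j:\,x_j>\theta_A}x_j\le2000,\qquad\sum_{j:\,y_j>\theta_B}y_j\le2000 .
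\end{align}
We prove the first bound; the second has the same proof. Integrating \eqref{eq:tail} gives $\bE\exp(m_Ax_j/48)\le5$. For a fixed $a$ and a fixed set $S$ of $k$ indices, therefore,
\begin{align*}
 \Pr\Big[m_A\sum_{j\in S}x_j\ge t\Big]\le5^ke^{-t/48}.
\end{align*}
The unit sphere of $\bC^{m_A}$ has a $\frac12$-net with at most $5^{2m_A}$ points. The maximum of a nonnegative quadratic form on the sphere is at most four times its maximum on this net. Take $t=48(k\ln(10M)+2m_A\ln5+\ln100)$, and sum over the net, over $k\ge1$, and over the at most $M^k$ sets of size $k$. Since $m_A\ge4$, we find that, except with probability $0.01$,
\begin{align*}
 \sum_{j\in S}x_j\le\tfrac12|S|\theta_A+1000\qquad\text{for all $a$ and all $S$.}
\end{align*}
For $S=\{j:x_j>\theta_A\}$, we have $|S|\theta_A\le\sum_{j\in S}x_j$, and \eqref{eq:large} follows.

\emph{Small overlaps.} Let $g_j=\min\{x_j,\theta_A\}\min\{y_j,\theta_B\}$. Except with probability $0.01$, all unit vectors $a,b$ satisfy
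\begin{align}\label{eq:small}
 \Big|\sum_jg_j-\frac M{m_Am_B}\Big|\le3\delta .
\end{align}
To see this, fix $a$ and $b$. By \eqref{eq:tail}, $\bE g_j$ differs from $\bE x_jy_j=1/(m_Am_B)$ by at most $8e^{-L/24}\le\delta/M$. The $g_j$ are independent and lie in $[0,\theta_A\theta_B]$. Hoeffding's inequality gives
\begin{align*}
 \Pr\Big[\Big|\sum_j(g_j-\bE g_j)\Big|>\delta\Big]\le2\exp\Big(-\frac{2\delta^2m_A^2m_B^2}{ML^4}\Big).
\end{align*}
Each $g_j$ is $2$-Lipschitz in $a$ and in $b$. Passing to $\delta/(4M)$-nets of the two spheres thus changes $\sum_jg_j$ by at most $\delta$. There are at most $(12M/\delta)^{4m_B}=\exp(O(m_B\ln m_B))$ pairs of net points. As $L=O(\ln m_B)$ and $M\le c_1m_A^2m_B/\ln^5m_B$, a union bound proves \eqref{eq:small} for small $c_1$.

\emph{The value of $Q$ on pure states.} Assume \eqref{eq:coherence}--\eqref{eq:small}. Let $h_j=x_jy_j$ if $x_j\le\delta$, and $h_j=0$ otherwise. If $x_j\le\theta_A$ and $y_j\le\theta_B$, then $h_j=g_j$. If $y_j>\theta_B$, then both $h_j$ and $g_j$ lie in $[0,\delta y_j]$. If $x_j>\theta_A$ and $y_j\le\theta_B$, then both lie in $[0,\delta x_j]$. By \eqref{eq:large}, $\sum_j|h_j-g_j|\le4000\delta$. Together with \eqref{eq:small}, this shows for all pure states $a,b$ that
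\begin{align}\label{eq:pure}
 \Big|Q(a,b)-\sum_{j:\,x_j>\delta}x_jy_j\Big|\le4003\,\delta\le\gamma .
\end{align}
By linearity, \eqref{eq:pure} also holds for mixed $b$, with $y_j=\tr(b\beta_j)$. Properties (b) and (c) follow at once.

\emph{Mixed states.} By \eqref{eq:coherence}, the Gram matrix of any $k$ of the vectors $u_j$ has norm at most $1+k\mu$. If $k$ is the number of indices with $x_j>\delta$, then $k\delta\le\sum_{j:\,x_j>\delta}x_j\le1+k\mu$. So $k\le2/\delta$, and the sum is at most $1+\delta$. Now let $a$ be a mixed state, and average \eqref{eq:pure} over a decomposition of $a$ into pure states. We obtain numbers $\xi_j$ with
\begin{align*}
 0\le\xi_j\le\tr(a\alpha_j),\qquad\sum_j\xi_j\le1+\delta,\qquad\Big|Q(a,b)-\sum_j\xi_jy_j\Big|\le\gamma .
\end{align*}
This proves (a). For (d), choose $j$ such that $y_j$ is largest. For $i\ne j$, we have $y_i+y_j\le\|\beta_i+\beta_j\|\le1+\mu$, and hence $y_i\le(1+\mu)/2$. Therefore
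\begin{align*}
 Q(a,b)&\le(1+\delta)y_j+\gamma\le y_j+2\gamma,\\
 Q(a,b)&\le\xi_j+(1+\delta-\xi_j)\frac{1+\mu}2+\gamma\le\frac{1+\tr(a\alpha_j)}2+2\gamma .
\end{align*}
Adding the first inequality to twice the second gives (d). \qed

\end{document}
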